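# A short feasibility proof for the infeasible dual affine scaling method, with the exact step bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen's infeasible dual affine scaling method moves a fraction $\lambda\in(0,1)$ of the way to the boundary in each iteration. His main theorem asserts that the infeasibility is driven to zero whenever the linear program has an optimal solution. In this generality the theorem is false. We give a short, self-contained proof for $0<\lambda\le 2/3$. It uses only the standing assumptions of the method (full row rank and $b\ne0$), and needs neither nondegeneracy nor an interior feasible point. The range cannot be enlarged: for every $\lambda\in(2/3,1)$ we construct a problem and a starting point for which the conclusion fails. For $\lambda=0.95$ the counterexample can be checked by hand.

## 1 Introduction

The affine scaling algorithm of Dikin [2] has to be started at an interior feasible point. In 1993 Andersen [1] proposed a dual version, called WDAS, which may be started at an infeasible point. It applies to the pair

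$$(P):\ \min\{c^Tx\mid Ax=b,\ x\ge0\},\qquad (D):\ \max\{b^Ty\mid A^Ty\le c\},$$

where $A\in R^{m\times n}$ has rank $m$ and $b\neq0$.

The method relaxes every constraint of (D) by an artificial variable $t$, written $y_{ar}$ in [1]. Fix $0<\lambda<1$ and $C>0$. (Andersen takes $C$ proportional to $\|b\|_\infty$, which is why $b\ne0$ is needed.) Let $e$ be the vector of ones. Given $t_k>0$ and $y^k$ with slack $s=s^k=c-A^Ty^k+t_ke>0$, put $S=\mathrm{diag}(s)$ and compute

$$
\begin{aligned}
\Delta t&=-Ct_k^2, &\Delta y&=(AS^{-2}A^T)^{-1}(b+\Delta t\,AS^{-2}e),\\
\Delta s&=\Delta t\,e-A^T\Delta y, & x&=-S^{-2}\Delta s,\\
\alpha_k&=\min\{-s_i/\Delta s_i\mid\Delta s_i<0\},\qquad & (y^{k+1},t_{k+1})&=(y^k,t_k)+\lambda\alpha_k(\Delta y,\Delta t).
\end{aligned}\tag{1}
$$

If $t_{k+1}\le0$, then $y^{k+1}$ is strictly feasible for (D) and this phase stops.

Theorem 2.1 of [1] states that if (D) has an optimal solution, then the iteration stops with $t_k\le0$ or satisfies $t_k\to0$. The proof there settles its last case by an appeal to the convergence of ordinary dual affine scaling. However, the result cited for this [11] concerns short steps and a fixed objective, whereas WDAS takes long steps and changes its implicit objective in every iteration. The gap cannot be closed for all $\lambda$. We show that **the statement holds for all problems and starting points if and only if $\lambda\le2/3$.**

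The closest earlier work concerns affine scaling from a feasible start. Tsuchiya and Muramatsu [12] proved convergence for $\lambda\le2/3$, and simplified proofs are due to Monteiro, Tsuchiya and Wang [6] and to Saigal [8]. A related infeasible-start method was analysed under nondegeneracy in [7]. We borrow three ideas from this literature and prove what we need of each:

- Dikin's bound on weighted least squares solutions [3,13];
- the bound on the distance to the limit in terms of the remaining decrease, as in Tseng and Luo [10];
- Tsuchiya's local Karmarkar potential [11], with the normalized direction used in [6,8,12].

The simplification comes from one observation. If $t_k$ stalls at a positive level, the relaxed constraints at that level have a strictly feasible point. This point forces the potential to change by a definite amount in every late iteration. Hence we need no convergence theory for the estimates $x$, no analytic centers, no summation of error terms, and no separate argument for $\lambda=2/3$.

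On the negative side, Hall and Vanderbei [4] showed that the multiplier estimates of affine scaling can fail to converge for every $\lambda>2/3$. Convergence of the iterates themselves to a non-optimal point was found by Mascarenhas [5] for $\lambda=0.999$, and by Terlaky and Tsuchiya [9] for $\lambda$ above roughly $0.91$. We use their idea of a self-similar orbit, and Example 3.1 is a zigzag of their type. To reach every $\lambda>2/3$ we use orbits of long period, a construction we have not seen before.

Section 2 contains the proof for $\lambda\le2/3$. Section 3, which is not needed for that proof, contains the counterexamples.

## 2 Finding a feasible point when $\lambda\le2/3$

Let $L$ be the range of $A^T$. The direction $\Delta s$ in (1) is the unique vector with

$$\Delta s\in\Delta t\,e+L,\qquad Ax=b\quad\text{for }x=-S^{-2}\Delta s.\tag{2}$$

Suppose that (D) has an optimal solution. By duality there is $x^*\ge0$ with $Ax^*=b$, and so

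$$w^Tx=w^Tx^*\qquad\text{for all }w\in L.\tag{3}$$

**Remark 2.1** Every step is well defined, and the "unbounded" exit of [1] is never taken. Indeed, suppose $\Delta s\ge0$. Then $x\le0\le x^*$, and $x\ne x^*$ because $b\ne0$. This gives the contradiction $0\le(x^*-x)^T\Delta s=\Delta t\,e^T(x^*-x)<0$.

**Lemma 2.1** (Dikin) *The matrices $(ADA^T)^{-1}AD$, with $D$ positive diagonal, form a bounded set.*

**Proof:** By Cramer's rule and the Cauchy–Binet formula, $(ADA^T)^{-1}ADw$ is the weighted average of the vectors $A_B^{-T}w_B$. Here $A_B$ runs over the nonsingular $m\times m$ submatrices of $A$, and the weights are $(\det A_B)^2\prod_{i\in B}D_{ii}$. These finitely many vectors do not depend on $D$. □

**Theorem 2.1** *Let $0<\lambda\le2/3$, and let (D) have an optimal solution. Then, from any start with $t_0>0$ and $s^0>0$, WDAS stops with $t_k\le0$ or satisfies $t_k\to0$.*

**Proof:** Otherwise $t_k$ decreases to some $\delta>0$. Put $g_k=t_k-\delta$. We omit the index $k$ where possible, and constants in $O(\cdot)$ do not depend on $k$. Note that $|\Delta t|$ lies between $C\delta^2$ and $Ct_0^2$.

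*Step 1: the slacks converge.* Since $t_j-t_{j+1}\ge\lambda C\delta^2\alpha_j$, we have $\sum_{j\ge k}\alpha_j=O(g_k)$. The matrices $R=(AS^{-2}A^T)^{-1}AS^{-2}$ are bounded by Lemma 2.1. Therefore

$$x^{*T}\Delta s=\Delta t\,(e^Tx^*-b^TRe)-b^T(AS^{-2}A^T)^{-1}b$$

is bounded above, and so is $x^{*T}s^k$, because $\sum\alpha_j<\infty$. Thus $s_i^k$ is bounded whenever $x_i^*>0$, so $S^2x^*$ is bounded. It follows that $\Delta y=R(S^2x^*+\Delta t\,e)$ and $\Delta s$ are bounded. Hence

$$s^k=s^\infty+O(g_k)\qquad\text{for some }s^\infty\in c+\delta e+L,\quad s^\infty\ge0.\tag{4}$$

Let $N=\{i\mid s_i^\infty=0\}$. This set is nonempty, since in each step some slack is multiplied by $1-\lambda$. For $i\notin N$ the number $x_i=-\Delta s_i/s_i^2$ is bounded. So (3) gives

$$\sum_{i\in N}w_ix_i=O(\|w\|)\qquad\text{for }w\in L.\tag{5}$$

*Step 2: two choices of $w$.* Put $v_i=g\,s_ix_i/|\Delta t|$.

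First take $w=s-s^\infty+g\,\Delta s/|\Delta t|$. It lies in $L$, it is $O(g)$, and $w_i=s_i(1-v_i)$ for $i\in N$. Multiplying (5) by $g/|\Delta t|$ gives

$$\sum_{i\in N}v_i(1-v_i)=O(g^2).\tag{6}$$

Next take $w=\bar s-s^\infty$, where $\bar s=c-A^T\bar y+\delta e$ and $\bar y$ is feasible for (D). This is a fixed vector in $L$, and $w_i\ge\delta$ for $i\in N$. By (5), $\min_{i\in N}x_i$ is bounded above. Since $gs_i\to0$, for all large $k$ we have

$$v_i\le\tfrac12\quad\text{for some }i\in N.\tag{7}$$

*Step 3: the potential.* By (4), $\Phi_k=\sum_{i\in N}\log(s_i^k/g_k)$ is bounded above. Define $\theta>0$ by $g_k=(1+\theta)g_{k+1}$, and put $q_i=(1+\theta)s_i^{k+1}/s_i^k$. From $\lambda\alpha_k|\Delta t|=g_k-g_{k+1}$ and $s_i^{k+1}\ge s_i^k/3$ we get

$$\Phi_{k+1}-\Phi_k=\sum_{i\in N}\log q_i,\qquad q_i=1+\theta(1-v_i)\ge\frac{1+\theta}3 .$$

By (7), some $i\in N$ has $q_i\ge1+\theta/2$. We claim that for all large $k$

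$$\Phi_{k+1}-\Phi_k\ge\tfrac1{13}\log(1+\theta).\tag{8}$$

If $\theta>2$, then every $q_i$ exceeds $1$, and (8) follows from $1+\theta/2\ge\sqrt{1+\theta}$.

If $\theta\le2$, then every $q_i$ is at least $\theta/2$. Consider

$$f(q)=\log q-(q-1)+\frac{(q-1)^2}{\theta},\qquad f'(q)=(q-1)\Big(\frac2\theta-\frac1q\Big).$$

On $[\theta/2,\infty)$ this function decreases to $f(1)=0$ and then increases. Also $f(1+\theta/2)=\log(1+\theta/2)-\theta/4\ge\theta/12$, because $\log(1+u)\ge2u/3$ on $[0,1]$. Since $\log q_i=f(q_i)+\theta v_i(1-v_i)$, equation (6) gives

$$\Phi_{k+1}-\Phi_k\ge\theta\big(\tfrac1{12}-O(g^2)\big),$$

and (8) follows.

By (8), the sequence $\Phi_k+\frac1{13}\log g_k$ is eventually nondecreasing. But it tends to $-\infty$, since $\Phi_k$ is bounded above and $g_k\to0$. This is a contradiction. □

## 3 Description of the counterexamples for $\lambda>2/3$

We look for runs in which the normalized slacks $s_i^k/g_k$ are periodic. Fix a period $p$ and positive numbers $\theta_0,\dots,\theta_{p-1}$, with indices read modulo $p$. A *pattern* is a positive $p$-periodic sequence $\sigma$, regarded as a vector in $R^p$. Define $z(\sigma)\in R^p$ by

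$$z_k(\sigma)=\frac{(1+\theta_k)\sigma(k)-\sigma(k+1)}{\sigma(k)^2}.$$

**Lemma 3.1** *Let $\sigma_1,\dots,\sigma_\ell$ be patterns, with repetitions allowed, and let $a\in R^\ell$ be positive. Suppose that for all $j$ and $k$*

$$\sum_iz_k(\sigma_i)\big(\sigma_i(j)-\sigma_i(0)\big)=0,\tag{9}$$

$$\sum_ia_iz_k(\sigma_i)=0,\tag{10}$$

$$\min_i\frac{\sigma_i(k+1)}{\sigma_i(k)}=(1-\lambda)(1+\theta_k).\tag{11}$$

*Then there is a problem (D) with full row rank, $\|b\|_\infty=1$, a strictly feasible point and an optimal solution, which has the following property. For every $C>0$, WDAS has a run in which $t_k$ decreases to $1$.*

**Proof:** The conditions survive the rescaling of a pattern if $a_i$ is rescaled with it. So we may assume that each pattern has mean $1$. Write $\sigma^k=(\sigma_i(k))_i$ and $z^k=(z_k(\sigma_i))_i$, so that $e$ is the mean of the $\sigma^k$. Let $W$ be the span of $a$ and all the $\sigma^k-e$. By (9) and (10), $z^k\perp W$.

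Let the rows of $A_0$ be a basis of $W$, and consider

$$\max\{y'\mid A_0^Ty\le-e,\ \ y'\le0\}.\tag{12}$$

Since $W$ contains $a>0$, this problem is strictly feasible. Its optimal value $0$ is attained. Let $s$ denote the slacks of the first block of constraints, and $s'$ the slack of the last constraint.

Put $g_0=1$ and $g_{k+1}=g_k/(1+\theta_k)$. We can choose a start such that

$$t_k=1+g_k,\qquad s^k=g_k\sigma^k,\qquad 0<s'<\lambda C\tag{13}$$

holds for $k=0$. We show that (13) persists.

For (12), the conditions (2) read $\Delta s\in\Delta t\,e+W$, $S^{-2}\Delta s\perp W$ and $\Delta s'=-(s')^2$. The vector $d=g_{k+1}\sigma^{k+1}-g_k\sigma^k$ satisfies

$$d\in(g_{k+1}-g_k)e+W,\qquad S^{-2}d=-g_{k+1}g_k^{-2}z^k\perp W.$$

Hence $d=\beta\Delta s$, where $\beta=(g_k-g_{k+1})/|\Delta t|<1/C$.

By (11), a step of length $\beta$ reduces the slacks of the first block by a largest fraction of exactly $\lambda$. It reduces $s'$ by the fraction $\beta s'<\lambda$. So $\beta=\lambda\alpha_k$, and (13) holds for $k+1$. Finally $g_k\to0$. □

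**Example 3.1** Take $\lambda=0.95$, $p=2$ and $\theta_0=\theta_1=3$. Use the patterns $(1+d,1-d)$ listed below, for which $z_0=(3+5d)/(1+d)^2$.

| $d$ | copies | $a_i$ | $z_0$ |
|---|---|---|---|
| $2/3$ | 1 | 2624 | $57/25$ |
| $-2/3$ | 1 | 2624 | $-3$ |
| $1/4$ | 36 | 9 | $68/25$ |
| $-1/4$ | 36 | 9 | $28/9$ |

By the symmetry $d\leftrightarrow-d$ it is enough to check $k=0$. Conditions (9), (10) and (11) become

$$\tfrac23\big(\tfrac{57}{25}+3\big)+9\big(\tfrac{68}{25}-\tfrac{28}9\big)=0,\qquad 2624\big(\tfrac{57}{25}-3\big)+324\big(\tfrac{68}{25}+\tfrac{28}9\big)=0,\qquad \tfrac15=0.05\cdot4,$$

and all three hold. Problem (12) is to maximize $y_3$ subject to

$$2624y_1\pm\tfrac23y_2\ge1,\qquad 9y_1\pm\tfrac14y_2\ge1\ \text{ (36 copies of this pair)},\qquad y_3\le0 .$$

The point $(1,0,0)$ is optimal. But with $C=1$, $y^0=(0,1,\frac32)$ and $t_0=2$, the method generates

$$y_1^k=0,\qquad y_2^k=(-1/4)^k,\qquad t_k=1+4^{-k}.$$

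This already disproves the theorem as stated in [1]. We now show that no $\lambda>2/3$ is safe.

**Theorem 3.1** *Let $2/3<\lambda<1$. There is a problem (D) with full row rank, $b\ne0$, a strictly feasible point and an optimal solution, on which WDAS has, for every $C>0$, a run with $t_k$ decreasing to $1$.*

**Proof:** Put $r=3(1-\lambda)<1$, and choose an even $p\ge2$ with $r^{1-p}>3+3/(1-r)$. We apply Lemma 3.1 to two groups of patterns.

- The first group consists of $\tau_0,\dots,\tau_{p-1}$, each used once. They are the smooth functions of $\theta$ defined by $\tau_l(l)=1$ and $\tau_l(k+1)=(1-\lambda)(1+\theta_k)\tau_l(k)$ for $k\not\equiv l$.
- The second group consists of $\rho_{-p},\dots,\rho_p$, each used $M$ times.

It remains to choose $\theta$, the $\rho_h$ and $M$.

*Step 1: conditions (10) and (11).* Let $Z$ be the matrix with columns $z(\tau_l)$. Consider first the point where all $\theta_k=2$ and all $\rho_h=e$. There $z(\rho_h)=2e$ and $\tau_l(l-j)=r^{-j}$ for $0\le j<p$, so

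$$z_l(\tau_l)=3-r^{1-p},\qquad z_{l-j}(\tau_l)=(3-r)r^j\quad(0<j<p).$$

By the choice of $p$, the circulant matrix $Z$ is strictly diagonally dominant with negative diagonal. Hence it is invertible, and $Ze$ is a negative multiple of $e$. Therefore

$$w=-Z^{-1}\sum_hz(\rho_h)>0 .$$

Moreover, the ratios $\rho_h(k+1)/\rho_h(k)=1$ and $\tau_k(k+1)/\tau_k(k)=r^{1-p}$ exceed $(1-\lambda)(1+\theta_k)=r$.

These strict inequalities, and the positivity of $\theta$ and the $\rho_h$, persist for $(\theta,\rho)$ in an open neighbourhood $U$ of this point. Throughout $U$, and for every $M$, condition (11) holds, with the minimum attained by $\tau_l$ for $l\not\equiv k$. Condition (10) holds with weight $w_l$ on $\tau_l$ and weight $1/M$ on each copy of $\rho_h$.

*Step 2: condition (9) for the second group alone.* Write $\tilde\sigma=(\sigma(j)-\sigma(0))_{1\le j<p}$. Then (9) is the $p\times(p-1)$ matrix equation

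$$G(\theta,\rho)+\frac1M\sum_lz(\tau_l)\tilde\tau_l^T=0,\qquad\text{where}\quad G(\theta,\rho)=\sum_hz(\rho_h)\tilde\rho_h^T.\tag{14}$$

We first find a zero of $G$ in $U$. For small $\varepsilon>0$ let $\xi_k=(-1)^k\varepsilon(1+k\varepsilon)$ for $0\le k<p$. These numbers are distinct and nonzero. Take $\rho_h=e+h\xi$. Then $G=\big(\sum_hh\,z(\rho_h)\big)\tilde\xi^T$, and

$$z_k(\rho_h)=\frac{\theta_k}{1+h\xi_k}+\frac{h(\xi_k-\xi_{k+1})}{(1+h\xi_k)^2}.\tag{15}$$

Since $\sum_hh=0$, we have

$$\sum_h\frac h{1+h\xi_k}=-\xi_k\sum_h\frac{h^2}{1+h\xi_k}\ne0.\tag{16}$$

So $G=0$ if we choose

$$\theta_k=\Big(1-\frac{\xi_{k+1}}{\xi_k}\Big)\frac{\sum_hh^2(1+h\xi_k)^{-2}}{\sum_hh^2(1+h\xi_k)^{-1}} .$$

As $\varepsilon\to0$ we have $\rho_h\to e$ and, because $p$ is even, $\theta_k\to2$ for every $k$. Fix $\varepsilon$ so small that this zero of $G$ lies in $U$.

*Step 3: the derivative of $G$ at this zero is onto.* We first check that the vectors $z(\rho_h)$ span $R^p$. Suppose that $\gamma$ is orthogonal to all of them. By (15), $\sum_k\gamma_kz_k(\rho_h)$ is a rational function of $h$ with a numerator of degree less than $2p$. It has $2p+1$ zeros, so it vanishes identically. But the $k$th expression (15) has a double pole at $h=-1/\xi_k$, where the others are regular. Hence $\gamma=0$.

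By (15) and (16), $\partial G/\partial\theta_k$ is a nonzero multiple of $e_k\tilde\xi^T$, where $e_k$ is the $k$th unit vector. So the range of the derivative contains every matrix $u\tilde\xi^T$. Varying $\rho_h$ in a direction $\eta\in R^p$ gives $z(\rho_h)\tilde\eta^T$ plus a matrix of that form. Since the $z(\rho_h)$ span $R^p$ and $\tilde\eta\in R^{p-1}$ is arbitrary, the derivative is onto.

By the implicit function theorem, with $1/M$ as the parameter, (14) has a solution in $U$ for every sufficiently large integer $M$. Lemma 3.1 completes the proof. □

## 4 Conclusion

Andersen's feasibility theorem holds for $0<\lambda\le2/3$ without any assumption on degeneracy. Its proof needs only Dikin's bound, two uses of the equation $Ax=b$, and one inequality in a single variable. For each larger $\lambda<1$ the theorem fails on some problem and starting point. The counterexamples are highly degenerate and are started at special points, so they do not conflict with the good numerical results reported in [1].
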